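# On the Exact Communication Limit of the Sharing Problem and the Optimal Querying and Quantization of Proximal Operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

A coordinator that solves a sharing problem with private convex costs must decide which agents to query, how many bits to request, and how to predict what it does not receive. This note determines the best accuracy that any such scheme can reach when the costs are in independent random orientations and the dimension $p$ is large. The costs are otherwise arbitrary strongly convex functions, and only the coordinator's has to be smooth. For every query schedule and bit allocation, a recursion with one number per participant bounds from below the error of every protocol that exchanges $o(p^2)$ bits in a fixed number of rounds. A proximal protocol attains the bound. Optimizing the recursion shows that identical agents should be polled cyclically, and that bits should be assigned by a variance threshold with explicit square-root weights. Without the weights, the threshold rule can lose an arbitrarily large factor.

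## 1. Introduction

This note takes up a question left open by a line of work on reducing the communication of the Alternating Direction Method of Multipliers (ADMM). In STEP, Stathopoulos and Jones [1] let the coordinator guess an agent's proximal response from earlier ones. STEP-GP [2] makes the guess by Gaussian process (GP) regression, and LGP [3] also quantizes the replies around the prediction. Duarte, Nghiem and Wei [4] analyze the convergence of the last two methods under a rule that keeps the total predicted variance below a threshold. Their analysis takes the GP variance to be the true one and does not bound the communication. It leaves open how much any predictor can save, and which decision rule is best.

Known limits do not answer these questions. The bit bounds of [5, 6, 7] are worst-case order estimates. The multi-round bounds of [8] restrict the vectors that machines may compute, and the sharp trade-off of [9] concerns quantized gradient methods. The optimality theorems for message passing in [10, 11] hold within classes of iterative algorithms, without bit constraints. Closest in spirit is [12], which optimizes the coding rates of one message-passing algorithm for Gaussian linear models, using a recursion that is assumed rather than proved.

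We give an exact answer for every collection of strongly convex costs in independent random orientations, with the coordinator's cost smooth. Each participant $i$ has an explicit concave function $\varphi_i$ and a residual variance $V_i$. When it sends $b$ bits per coordinate, the best that any protocol can achieve is

$$V_i\ \longleftarrow\ 4^{-b}\,V_i+(1-4^{-b})\,\varphi_i\Big(\sum_{j\ne i}V_j\Big).$$

The lower bound (Theorem 1) allows arbitrary messages, unlimited computation and adaptive choices of $b$. It is attained by a protocol whose replies are smoothed gradients of Moreau envelopes (Theorem 2). In that protocol, no regression on the history predicts the next reply better than the last decoded reply does. Theorems 3 and 4 derive optimal decision rules.

Several ingredients are borrowed. The divergence-free replies come from orthogonal and vector approximate message passing [13, 14], whose relation to ADMM is discussed in [15]. Locating a convex optimizer by running message passing to convergence follows [16]. The lower bound adapts ideas from pointer chasing [17], pinning [18], the geometric proof of the entropy power inequality [19], and data-rate theorems in control [20].

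Section 2 recalls four standard results, and Section 3 formulates the problem. Section 4 proves the lower bound. Section 5 shows that it is attained and optimizes the decisions.

## 2. Preliminary Results

For $x,y\in\mathbb R^p$, write $\langle x,y\rangle=x^\top y/p$ and $|x|^2=\langle x,x\rangle$. Distances, balls and Lipschitz constants refer to this norm. Gradients, conjugates and strong convexity keep their Euclidean meaning. The vectors $Z,Z'$ are independent standard Gaussians, and $P_U$ is the orthogonal projection onto $U$.

Limits are taken as $p\to\infty$. "Bounded" means bounded by a deterministic constant independent of $p$, and $C$ denotes such constants. We write $X\simeq Y$ if $X-Y\to0$ in probability, and $X\lesssim Y$ if $(X-Y)_+\simeq0$.

### 2.1. Concentration and Conditioning

**Lemma 1** (Chapters 3 and 5 in [21]). *If $F$ is $1$-Lipschitz, then $\operatorname{Var}F(Z)\le1/p$ and $\mathbb P(|F(Z)-\mathbb EF(Z)|>\varepsilon)\le2e^{-p\varepsilon^2/2}$.*

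**Lemma 2** (Haar conditioning; see [14]). *Let $O$ be a Haar orthogonal matrix. Reveal vectors $Ov$ or $O^\top v$ one after another, each $v$ being determined by the earlier observations and independent randomness. Let $U$ be the span of the inputs $v$ of the first kind and the outputs $O^\top v$ of the second. Given the observations, $O$ restricted to $U^\perp$ is a uniformly distributed isometry onto $(OU)^\perp$.*

### 2.2. Rearrangement and Covering

**Lemma 3** (Riesz; Theorem 3.7 in [22]). *Let $A,S$ have finite positive volume, and let $X$ be uniform on $A$ and independent of $Z$. Then $\mathbb P(X+\sigma Z\in S)$ does not decrease when $A$ and $S$ are replaced by centered balls of the same volumes.*

**Lemma 4** (Rogers [23]). *For $p\ge9$, a ball of radius $T>1$ can be covered by $Cp^{5/2}T^p$ unit balls. Hence, uniformly in $b\ge0$, a ball of radius $\rho$ contains a codebook of at most $2^{pb}$ points that is within $(1+o(1))2^{-b}\rho$ of each of its points.*

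## 3. Problem Formulation

The sharing problem is to minimize $\sum_{i=1}^nf_i(x_i)+h(\sum_{i=1}^nx_i)$ over $x_i\in\mathbb R^p$. We treat the coordinator as player $0$, with private cost $f_0(x)=h(-x)$, and write the problem as

$$\text{minimize }\ \sum_{i=0}^nf_i(x_i)\qquad\text{subject to }\ \sum_{i=0}^nx_i=0.\tag{1}$$

Fix $n\ge1$, $0<\mu\le L$ and $R$. Each cost has the form $f_i(x)=\bar f_i(O_ix)$, with a *shape* $\bar f_i$ that may depend arbitrarily on $p$.

- **Assumption 1**: Each $\bar f_i$ is closed, proper and $\mu$-strongly convex, and its minimizer has norm $|\cdot|$ at most $R$. The gradient of $\bar f_0$ is $L$-Lipschitz.
- **Assumption 2**: $O_0,\dots,O_n$ are independent Haar orthogonal matrices, and only player $i$ knows $O_i$.

The agents' costs may be nonsmooth and may encode constraints. Assumption 2 keeps the symmetry of an isotropic GP prior while making the costs truly convex. Any independent rotation-invariant priors on such costs are mixtures of these models.

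Each $\nabla f_i^*$ is $(1/\mu)$-Lipschitz, and $\nabla f_0^*$ is $(1/L)$-strongly monotone. So there is a unique *price* $u^\star$ with $\sum_i\nabla f_i^*(u^\star)=0$, and $x_i^\star=\nabla f_i^*(u^\star)$ solves (1).

A *protocol* has a fixed number $k$ of rounds and may depend on all the shapes. Let $\mathcal I^t$ be the transcript before round $t$, for $t=0,\dots,k$. In round $t$, each player $i$ broadcasts an arbitrary measurable function of $(\mathcal I^t,O_i)$ from an alphabet of at most $2^{pb_i^t}$ letters. The alphabet and the number $b_i^t\ge0$ may depend on $\mathcal I^t$. We require only

$$p\sum_{i,t}b_i^t\le B=o(p^2).$$

Thus $b_i^t=0$ means that player $i$ is not queried, and $b_i^t=\log p$ allows an essentially unquantized reply. The outputs are a price $\hat u$ computed from $\mathcal I^k$ and decisions $\hat x_i$ computed from $(\mathcal I^k,O_i)$. We consider deterministic protocols; the lower bound extends to randomized ones by fixing their seeds. Finite-precision versions of ADMM, STEP, STEP-GP and LGP are all protocols in this sense.

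The event that a transcript takes a given value is a product set in $(O_0,\dots,O_n)$. Hence *the rotations remain independent given the transcript*, and each message changes only the conditional law of its sender's rotation.

Apart from integrality and a quantizer constant, the decision rule of [4] is

$$\text{minimize }\ \sum_ib_i\qquad\text{subject to }\ \sum_i4^{-b_i}N_i\le\psi^t,\tag{2}$$

where $N_i$ is the predicted variance of reply $i$ and the threshold $\psi^t$ decreases geometrically. We return to it in Section 5.4.

## 4. Lower Bound on the Error of Arbitrary Protocols

### 4.1. Preliminaries

A subscript $-i$ denotes the sum over $j\ne i$. Put $\ell_0=1/L$ and $\ell_i=0$ for $i\ge1$. Given numbers $\chi_i\in[\ell_i,1/\mu]$ and $W_i\ge0$, define

$$\chi=\sum_j\chi_j,\qquad\gamma_i=\chi_{-i},\qquad Q_i=W_{-i}+1/p,$$

$$G_i=(\gamma_iI+\nabla\bar f_i^*)^{-1},\qquad\Psi_i(z)=z-\chi G_i(z),\qquad\Psi_i^D(z)=\mathbb E\,\Psi_i(z+\sqrt D\,Z).$$

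Here $G_i$ is the gradient of the Moreau envelope, so $\mathbf{prox}_{\gamma_i\bar f_i}(z)=z-\gamma_iG_i(z)$. For $0\le D\le Q_i$, let

$$\varphi_i(D)=W_i-\mathbb E\big|\Psi_i^D(\sqrt{Q_i-D}\,Z)\big|^2.$$

**Lemma 5.** *There are $\chi_i$ and bounded $W_i$ such that, with $Y_i=\sqrt{Q_i}\,Z$,*

$$\mathbb E\langle Y_i,\Psi_i(Y_i)\rangle=0,\qquad\mathbb E|\Psi_i(Y_i)|^2=W_i.\tag{3}$$

*Each $\Psi_i$ is $(L/\mu)$-Lipschitz, with $\Psi_i(0)$ bounded. Each $\varphi_i$ is nondecreasing and concave, with $\varphi_i(0)=0$. There are a constant $\theta<1$ and weights $\omega_i\in[1/C,C]$ such that the slopes $s_i=\varphi_i'(0)$ satisfy*

$$s_i\,\omega_{-i}\le\theta\,\omega_i.\tag{4}$$

*Proof:* Note that $\gamma_i+\ell_i\ge1/L$. Set

$$\eta=\frac1{L(n+1)},\qquad\omega_i=\chi_i-\ell_i+\eta,\qquad\bar s_i=\frac{\chi_i-\ell_i}{\gamma_i+\ell_i}\le\frac L\mu.$$

Since $\omega_{-i}=\gamma_i+\ell_i-\eta$, we have $\bar s_i\omega_{-i}\le\omega_i-\eta$.

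The map $G_i$ vanishes at the minimizer of $\bar f_i$. Its Jacobian is almost everywhere symmetric, with eigenvalues in $[(\gamma_i+1/\mu)^{-1},(\gamma_i+\ell_i)^{-1}]$. By Gaussian integration by parts, $\alpha_i=\mathbb E\langle Y_i,G_i(Y_i)\rangle/Q_i$ is the expected average eigenvalue. For a constant $M$, the map

$$\chi_i\mapsto1/\alpha_i-\gamma_i,\qquad W_i\mapsto\min\{M\omega_i,\ \mathbb E|\Psi_i(Y_i)|^2\}$$

is therefore a continuous self-map of a compact box. By Brouwer's theorem it has a fixed point. There $\alpha_i=1/\chi$, which is the first equation in (3).

Let $y^2=\mathbb E|G_i(Y_i)|^2$. Then $y\le L(\sqrt{Q_i}+R)$, and cocoercivity gives $(\gamma_i+\ell_i)y^2\le Q_i/\chi+Ry$. Using $Q_i\le1+M\omega_{-i}$,

$$\mathbb E|\Psi_i(Y_i)|^2=\chi^2y^2-Q_i\le\bar s_iQ_i+C(1+\sqrt{Q_i})\le M(\omega_i-\eta)+C'(1+\sqrt M),$$

with $C'$ independent of $M$. For large $M$ the truncation is inactive, which proves (3).

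The Jacobian of $\Psi_i$ has eigenvalues $\lambda\in[-\bar s_i,1]$, and their expected average at $Y_i$ is zero. Since $(1-\lambda)(\lambda+\bar s_i)\ge0$, their expected mean square is at most $\bar s_i$. The Hermite expansion of $\Psi_i$ gives

$$\varphi_i(D)=\sum_{r\ge1}c_r\big(1-(1-D/Q_i)^r\big),\qquad c_r\ge0,$$

and $s_i=\sum_rrc_r/Q_i$ equals that mean square. The remaining claims follow. □

Fix such a *calibration* $(\chi_i,W_i)$. For an allocation $(b_i^t)$, define

$$V_i^0=W_i,\qquad V_i^{t+1}=4^{-b_i^t}V_i^t+(1-4^{-b_i^t})\,\varphi_i(V_{-i}^t).\tag{5}$$

By induction, $V_i^t\ge\varphi_i(V_{-i}^t)$ and $V^{t+1}\le V^t$. Also put

$$\mathcal E_i(D)=\chi^{-2}\big(\chi_i^2D+\gamma_i^2\varphi_i(D)\big).$$

We describe the solution through $w_i^\star=x_i^\star-\chi_iu^\star$. These vectors satisfy

$$u^\star=-\frac1\chi\sum_jw_j^\star,\qquad x_i^\star=\frac{\gamma_iw_i^\star-\chi_iw_{-i}^\star}\chi.\tag{6}$$

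**Lemma 6.** *For any vectors $m_i$, put $z_i=-m_{-i}$ and $r=\sum_i|O_i^\top\Psi_i(O_iz_i)-m_i|$. Then $|m_i-w_i^\star|\le Cr$. In particular, the solution is bounded.*

*Proof:* Let $u=-\sum_jm_j/\chi$ and $u_i=O_i^\top G_i(O_iz_i)$. Then $r=\chi\sum_i|u-u_i|$ and

$$m_i=z_i-\chi u=\gamma_iu_i+\nabla f_i^*(u_i)-\chi u=\nabla f_i^*(u)-\chi_iu+O(r).$$

Summing over $i$ gives $|\sum_i\nabla f_i^*(u)|\le Cr$. Strong monotonicity yields $|u-u^\star|\le Cr$, and the display gives the bound. For the last claim, take $m=0$. □

### 4.2. Gaussian Behavior of the Innovations

Enlarge $B$ so that $B\ge p\log^2p$. We will add $O(p\log p)$ auxiliary bits, so every transcript below takes at most $2^{2B}$ values. Put $d=\lceil\sqrt B\rceil$. Then $d=o(p)$ and $B=o(pd)$. A subspace is *small* if its dimension is at most $2d+2$.

A bounded random vector $g$ is *diffuse* given a transcript $J$ if

$$\mathbb E\Big[\sup_{U\text{ small}}\mathbb E\big(|P_Ug|\ \big|\ J\big)\Big]\to0.$$

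This property passes to sums and to coarser transcripts. It implies

$$\langle g,y\rangle\simeq0\quad\text{for bounded $y$ conditionally independent of $g$ given $J$}.\tag{7}$$

We write $\xi\approx\mathcal N(\sigma^2)$ *given* $\mathcal G$ if $F(\xi)\simeq\mathbb E_ZF(\sigma Z)$ for every $1$-Lipschitz $F$ chosen measurably from the information $\mathcal G$. Here $\sigma$ is bounded and $\mathcal G$-measurable. The property survives changes of $\xi$ and $\sigma$ that tend to zero in probability.

The next lemma says that $o(p^2)$ bits cannot anticipate a player's response to a diffuse change of its query.

**Lemma 7.** *Fix a player and drop its index. Let $X$ collect the other rotations, and let $J$ be a transcript. Let $z,D$ be bounded functions of $J$. Let $g$ be a function of $(J,X)$ that is diffuse given $J$, with $|g|^2\le D$. Define*

$$a=O^\top\Psi^D(Oz),\qquad H(x)=\Psi^{D-|g|^2}(Oz+x)-\Psi^D(Oz),\qquad\Delta=O^\top H(Og),$$

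$$\sigma^2=\mathbb E_Z|H(|g|Z)|^2,\qquad\tau=\mathbb E_Z\langle Z,H(|g|Z)\rangle.$$

*If $\tau\simeq0$, then $Og\approx\mathcal N(|g|^2)$ and $\Delta\approx\mathcal N(\sigma^2)$ given $(J,X,Oz,a)$.*

*Proof:* Fix a test $F$ depending on $(J,X,Oz,a)$. We show that the bounded variable

$$e=|F(Og)-\mathbb E_ZF(|g|Z)|+|F(\Delta)-\mathbb E_ZF(\sigma Z)|$$

has $\mathbb Ee\to0$.

*Step 1: replicas.* Given $J$, draw independent copies $X_1,\dots,X_d$ of $X$, independent of $O$. Each $(J,O,X_l)$ has the law of $(J,O,X)$. A subscript $l$ marks the objects built from it. Define the small subspaces

$$U_1=\operatorname{span}(z,a),\qquad U_l'=U_l+\operatorname{span}(g_l),\qquad U_{l+1}=U_l'+\operatorname{span}(\Delta_l).$$

Given $J$, the subspace $U_l$ is independent of $g_l$. Hence $\delta_l=|P_{U_l}g_l|$ satisfies $\max_l\mathbb E\delta_l\to0$.

For each value $j$ of $J$, let $\mathbb P_j$ be the law under which $J$ is frozen at $j$, the $X_l$ are drawn as above, and $O$ is an independent Haar matrix. Because $\{J=j\}$ is a product set, the true law of $(J,O,X_1,\dots,X_d)$ satisfies

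$$\mathbb P\le\sum_j\mathbb P_j.\tag{8}$$

*Step 2: one trial under $\mathbb P_j$.* Reveal $Oz$, then $a$, and then $X_l,Og_l,\Delta_l$ for $l=1,\dots,d$. Lemma 2 applies to this sequence. Fix $\varepsilon\in(0,1)$ and condition on everything revealed before $Og_l$. With $\Pi$ the projection onto $(OU_l)^\perp$, we can write

$$Og_l=OP_{U_l}g_l+|P_{U_l^\perp}g_l|\,\frac{\Pi Z}{|\Pi Z|}.$$

The vector $\bar H=H_l(|g_l|Z)$ is a $C$-Lipschitz function of $Z$. It has mean zero because Gaussian smoothings compose. By Lemma 1, the projections of $Z$ and $\bar H$ onto $OU_l$ have mean square $O(d/p)$.

Apply Lemma 1 to the norms of these projections, to $|Z|$, $|\bar H|$ and $|Z\pm\bar H|$, and to $F_l(|g_l|Z)$. For large $p$, outside an event of probability $e^{-cp}$ with $c=c(\varepsilon)>0$, we have

$$\big|Og_l-|g_l|Z\big|\le2\delta_l+\varepsilon,$$

and each of the following is at most $\varepsilon$:

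$$\Big|\frac{\Pi Z}{|\Pi Z|}-Z\Big|,\quad\big||\bar H|-\sigma_l\big|,\quad|P_{OU_l}\bar H|,\quad|\langle Z,\bar H\rangle-\tau_l|,\quad|F_l(|g_l|Z)-\mathbb E_ZF_l(|g_l|Z)|.$$

Since $OU_l'\subset OU_l+\operatorname{span}(\Pi Z)$, the vector $y=H_l(Og_l)$ then satisfies

$$\big||y|-\sigma_l\big|+|P_{OU_l'}y|\le C(\delta_l+|\tau_l|+\varepsilon).$$

Now condition also on $Og_l$, and represent $\Delta_l=O^\top y$ in the same way with a new Gaussian $Z'$. Outside another event of probability $e^{-cp}$, we have $\big|\Delta_l-|y|Z'\big|\le2|P_{OU_l'}y|+\varepsilon$ and $|Z'|\le2$, and $F_l(\sigma_lZ')$ is within $\varepsilon$ of its mean. Thus, with conditional probability at least $1-2e^{-cp}$,

$$e_l\le C(\delta_l+|\tau_l|+\varepsilon).\tag{9}$$

*Step 3: all trials.* Under $\mathbb P_j$, inequality (9) fails in at least $\varepsilon d$ trials with probability at most $4^de^{-c\varepsilon pd}$. By (8), the true probability of this event is at most $2^{2B}4^de^{-c\varepsilon pd}\to0$. Therefore $\mathbb Ee=d^{-1}\sum_l\mathbb Ee_l\le C\varepsilon+o(1)$, and $\varepsilon$ is arbitrary. □

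A *predictor* is a family of bounded vectors $m_i^t$, with $m_i^0=0$, such that $m_i^{t+1}$ is a function of $\mathcal I^t$ and player $i$'s message in round $t$. It determines

$$z_i^t=-m_{-i}^t,\qquad D_i^t=(Q_i-|z_i^t|^2)_+,\qquad a_i^t=O_i^\top\Psi_i^{D_i^t}(O_iz_i^t),\tag{10}$$

as well as

$$v_i^t=W_i-|m_i^t|^2,\qquad\sigma_{i,t}^2=\big(\varphi_i(D_i^t)-\varphi_i(D_i^{t+1})\big)_+.$$

One should think of $m_i^t$ as the public estimate of $w_i^\star$, and of $a_i^t$ as player $i$'s own estimate. The predictor is *regular in round $t$* if $a_i^t-m_i^{t+1}$ is diffuse given $\mathcal I^{t+1}$ for every $i$.

**Lemma 8.** *Suppose that the predictor is regular in the rounds before $T$. For $t\le T$:*

*(a) $\langle m_i^t,m_j^t\rangle\simeq0$ for $i\ne j$, $v_i^t\gtrsim0$, and $D_i^t\simeq Q_i-|z_i^t|^2\simeq v_{-i}^t$.*

*(b) $F(O_iz_i^t)\simeq\mathbb E_ZF(|z_i^t|Z)$ for every deterministic $1$-Lipschitz $F$.*

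*(c) $a_i^t-m_i^t$ is diffuse given $\mathcal I^t$.*

*(d) $|a_i^t|^2\simeq W_i-\varphi_i(D_i^t)$ and $|a_i^t-m_i^t|^2\simeq v_i^t-\varphi_i(D_i^t)$.*

*For $t<T$:*

*(e) $m_i^{t+1}-m_i^t$ is diffuse given $\mathcal I^t$, and $v_i^{t+1}\simeq\varphi_i(D_i^t)+|a_i^t-m_i^{t+1}|^2$.*

*(f) $|z_i^{t+1}-z_i^t|^2\simeq D_i^t-D_i^{t+1}$, and $a_i^{t+1}-a_i^t\approx\mathcal N(\sigma_{i,t}^2)$ given $(\mathcal I^{t+1},a_i^t)$.*

*Proof:* By a finite net, (b) extends to tests with a random parameter in a bounded subset of $\mathbb R^2$, provided they are uniformly equicontinuous in that parameter. For $0\le D'\le D\le Q_i$, we use the tests

$$|\Psi_i^D(x)|,\qquad\big(\mathbb E_Z|\Psi_i^{D'}(x+\sqrt{D-D'}Z)-\Psi_i^D(x)|^2\big)^{1/2},\qquad\mathbb E_Z\langle Z,\Psi_i^{D'}(x+\sqrt{D-D'}Z)\rangle.$$

All three are $C$-Lipschitz in $x$ and $\frac12$-Hölder in $(D,D')$. At $x=\sqrt{Q_i-D}\,Z'$, the first two have mean squares $W_i-\varphi_i(D)$ and $\varphi_i(D)-\varphi_i(D')$. The third has mean zero by (3). Their variances are $O(1/p)$. In particular, the first test and (7) show that (a)–(c) imply (d).

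At $t=0$, (a) and (b) are immediate, and (c) holds because $a_i^0$ is uniform on a sphere. Assume (a)–(d) at some $t<T$.

The increment $m_i^{t+1}-m_i^t=(a_i^t-m_i^t)-(a_i^t-m_i^{t+1})$ is diffuse given $\mathcal I^t$. Regularity and (7) give $|a_i^t|^2\simeq|m_i^{t+1}|^2+|a_i^t-m_i^{t+1}|^2$, which proves (e). Given $\mathcal I^t$, the increments of different players are independent. So (7) and (e) give (a) at $t+1$.

The vector $g=z_i^{t+1}-z_i^t$ is a function of $\mathcal I^t$ and the other rotations. It is diffuse given $\mathcal I^t$, so $|g|^2\simeq D_i^t-D_i^{t+1}$. It remains diffuse given the transcript $J$ that adds player $i$'s own message to $\mathcal I^t$. Shrinking $g$ by an amount that tends to zero in probability, we may assume $|g|^2\le D_i^t$.

The last two tests give $\sigma\simeq\sigma_{i,t}$ and $\tau\simeq0$ in Lemma 7, which proves (f). The same lemma and the extended form of (b) give

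$$F(O_iz_i^{t+1})\simeq\mathbb E_ZF(O_iz_i^t+|g|Z)\simeq\mathbb E_{Z,Z'}F(|z_i^t|Z'+|g|Z)\simeq\mathbb E_ZF(|z_i^{t+1}|Z).$$

This is (b) at $t+1$. Finally, the tests $|P_Ux|$ in (f) show that $a_i^{t+1}-a_i^t$ is diffuse given $\mathcal I^{t+1}$. Adding $a_i^t-m_i^{t+1}$ gives (c) at $t+1$. □

### 4.3. Lower Bound on the Quantization Error

Define the $\mathcal I^t$-measurable numbers

$$N_i^0=W_i-\varphi_i(Q_i),\qquad N_i^{t+1}=4^{-b_i^t}N_i^t+\sigma_{i,t}^2.\tag{11}$$

**Lemma 9.** *Suppose that the predictor is regular before round $t$, and allow each message $o(p)$ extra bits. Then every bounded function $y$ of $\mathcal I^{t+1}$ satisfies*

$$|a_i^t-y|^2\gtrsim4^{-b_i^t}N_i^t.$$

*If the reverse inequality also holds, then $a_i^t-y$ is diffuse given $\mathcal I^{t+1}$.*

*Proof:* Let $\nu(S)$ be the squared radius of a ball with the volume of $S$, and let $S^\varepsilon$ be the open $\varepsilon$-neighborhood of $S$. Say that $a$ is *$N$-spread* given $J$ if $\mathbb P(a\in S)\to0$ for every fixed $\varepsilon>0$ and every $J$-measurable set $S$ with $\nu(S^\varepsilon)\le(N-\varepsilon)_+$. All values of $N$ below are bounded.

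*Effect of a round.* Let $a_i^t$ be $N$-spread given $\mathcal I^t$, and put $b=b_i^t$. We claim that it is $4^{-b}N$-spread given $\mathcal I^{t+1}$. By conditional independence, it suffices to treat sets $S$ that depend only on $\mathcal I^t$ and player $i$'s message. Their union $\bar S$ over the possible messages satisfies, for large $p$,

$$\nu(\bar S^\varepsilon)\le4^{b+o(1)}(4^{-b}N-\varepsilon)_+\le(N-\varepsilon/2)_+.$$

Hence $\mathbb P(a_i^t\in\bar S)\to0$.

*Effect of an innovation.* Let $a$ be $N$-spread given $J$, and let $\Delta\approx\mathcal N(\sigma^2)$ given $(J,a)$, with $\sigma$ a function of $J$. We claim that $a+\Delta$ is $(N+\sigma^2)$-spread given $J$. Take $S$ with $\nu(S^\varepsilon)\le(N+\sigma^2-\varepsilon)_+$, and let

$$A=\{x:\mathbb E_Z\operatorname{dist}(x+\sigma Z,S)\le\varepsilon/4\},$$

with $A$ empty when $S$ is. The test $\operatorname{dist}(a+\cdot\,,S)$ gives $\mathbb P(a+\Delta\in S,\ a\notin A)\to0$.

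Suppose that $A$ is nonempty. By Markov's inequality, $\mathbb P(x+\sigma Z\in S^\varepsilon)\ge1/2$ for every $x\in A^{\varepsilon/4}$. In particular, $A^{\varepsilon/4}$ has at most twice the volume of $S^\varepsilon$. Let $X$ be uniform on the centered ball of squared radius $\nu(A^{\varepsilon/4})$. Lemma 3 gives $\mathbb P(|X+\sigma Z|^2\le\nu(S^\varepsilon))\ge1/2$.

On the other hand, $|X+\sigma Z|^2$ concentrates at $\nu(A^{\varepsilon/4})+\sigma^2$, uniformly over bounded parameters. So $\nu(A^{\varepsilon/4})\le N-\varepsilon/2$ for large $p$. It follows that $\mathbb P(a\in A)\to0$, which proves the claim.

*Conclusion.* The zero vector is $0$-spread, and $a_i^0\approx\mathcal N(N_i^0)$. Alternating the two steps and using Lemma 8(f), we find that $a_i^t$ is $N$-spread given $\mathcal I^{t+1}$, with $N=4^{-b_i^t}N_i^t$.

Let $U$ be a small $\mathcal I^{t+1}$-measurable subspace, and fix $\eta>0$. Since $\dim U=o(p)$, the set

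$$S=\{x:|P_U(x-y)|\le C,\ \ |P_{U^\perp}(x-y)|^2\le N-\eta\}$$

is empty or has $\nu(S^\varepsilon)\le(\sqrt{N-\eta}+\varepsilon)^2+o(1)$. Taking $\varepsilon$ small gives $\mathbb P(a_i^t\in S)\to0$. Thus $|P_{U^\perp}(a_i^t-y)|^2\gtrsim N$ for every such $U$, which implies both claims. □

### 4.4. Lower Bound on the Optimization Error

Guided by (6), define

$$u^t=-\frac1\chi\sum_jm_j^t,\qquad x_i^t=\frac{\chi_iz_i^t+\gamma_ia_i^t}\chi.\tag{12}$$

**Lemma 10.** *If the predictor is regular before round $k$, then any bounded outputs satisfy*

$$|\hat u-u^\star|^2\simeq|\hat u-u^k|^2+\chi^{-2}\sum_jv_j^k,\qquad|\hat x_i-x_i^\star|^2\simeq|\hat x_i-x_i^k|^2+\mathcal E_i(D_i^k).$$

*Proof:* Append $K$ rounds in which player $i$ broadcasts $a_i^t$ and $\hat x_i$, rounded to a grid of mesh $1/p$. This costs $O(p\log p)$ bits. Let $m_i^{t+1}$ be the rounded $a_i^t$. The predictor stays regular.

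For $t\ge k$, (7) shows that the increments $m_j^{t+1}-m_j^t$ are asymptotically orthogonal to one another and to $\hat u-u^t$. Their squared norms are $\simeq v_j^t-v_j^{t+1}$. Hence

$$|\hat u-u^t|^2+\chi^{-2}\sum_jv_j^t$$

is asymptotically constant in $t\ge k$.

Likewise, $z_i^{t+1}-z_i^t$ is asymptotically orthogonal to $\hat x_i-x_i^t$, which is a function of $(\mathcal I^t,O_i)$. Up to rounding, both vectors are functions of $(\mathcal I^{t+1},a_i^t)$. So $a_i^{t+1}-a_i^t$ is asymptotically orthogonal to both, by Lemma 8(f). That statement also gives the norms of the two increments. Hence $|\hat x_i-x_i^t|^2+\mathcal E_i(D_i^t)$ is asymptotically constant too.

In the appended rounds, $v_i^{t+1}\simeq\varphi_i(D_i^t)\lesssim s_iv_{-i}^t$. By (4), at $t=k+K$ we have $v_i^t,D_i^t\lesssim C\theta^K$, with $C$ independent of $K$. Lemma 8(d) then gives

$$|O_i^\top\Psi_i(O_iz_i^t)-m_i^t|\le C\sqrt{D_i^t}+|a_i^t-m_i^t|\lesssim C\theta^{K/2}.$$

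By Lemma 6 and (6), $|u^t-u^\star|+|x_i^t-x_i^\star|\lesssim C\theta^{K/2}$. Since $K$ is arbitrary, the lemma follows. □

**Lemma 11.** *Every protocol has a predictor that is regular in all rounds, once $o(p)$ suitable bits are appended to each message.*

*Proof:* The original messages ignore the appended bits. Suppose that the construction is complete before round $t$. Put $a=a_i^t$, and let $J_0$ consist of $\mathcal I^t$ and player $i$'s original message. Given $J_r$, define

$$\bar a_r=\mathbb E[a\mid J_r],\qquad\lambda_r=\max_{|e|=1}\mathbb E\big(|\langle a-\bar a_r,e\rangle|\ \big|\ J_r\big).$$

Form $J_{r+1}$ by letting player $i$ append the sign $\beta$ of $\langle a-\bar a_r,e\rangle$ for a maximizing $e$. Then $\lambda_r=\mathbb E[\beta\langle\bar a_{r+1}-\bar a_r,e\rangle\mid J_r]$, so

$$\sum_r\mathbb E\lambda_r^2\le\sum_r\mathbb E|\bar a_{r+1}-\bar a_r|^2\le\mathbb E|a|^2\le C.$$

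Some deterministic $r\le\sqrt{pd}=o(p)$ therefore has $\mathbb E\lambda_r^2\le C/\sqrt{pd}$. Stop there and set $m_i^{t+1}=\bar a_r$.

Let $(e_j)$ be an orthonormal basis of a small subspace $U$, and let $\xi_j$ be independent standard Gaussians. Then $|P_Ux|=\sqrt{\pi/2}\,\mathbb E|\langle x,\sum_j\xi_je_j\rangle|$. Hence $\mathbb E(|P_U(a-\bar a_r)|\mid J_r)\le C\sqrt d\,\lambda_r$, and the right side has mean $O((d/p)^{1/4})$. The other players' messages do not change the conditional law of $a$, so the predictor is regular in round $t$. □

**Theorem 1.** *Under Assumptions 1 and 2, every protocol satisfies*

$$|\hat u-u^\star|^2\gtrsim\chi^{-2}\sum_jV_j^k,\qquad|\hat x_i-x_i^\star|^2\gtrsim\mathcal E_i(V_{-i}^k)\quad(i=0,\dots,n),$$

*where $V^k$ is given by (5) along the allocation that the protocol actually uses.*

*Proof:* Projecting onto a ball that contains the solution, we may assume that the outputs are bounded. Take the predictor of Lemma 11, and put $\underline v_i^t=N_i^t+\varphi_i(D_i^t)$. Then $v^0=\underline v^0=V^0$. Lemmas 8 and 9 and (11) give

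$$v_i^{t+1}\gtrsim\varphi_i(D_i^t)+4^{-b_i^t}N_i^t=4^{-b_i^t}\underline v_i^t+(1-4^{-b_i^t})\varphi_i(D_i^t)\simeq\underline v_i^{t+1}.$$

We have $D_i^t\simeq v_{-i}^t$, and $\varphi_i$ is nondecreasing and $C$-Lipschitz. Induction yields $v^t\gtrsim\underline v^t\gtrsim V^t$, and Lemma 10 completes the proof. □

## 5. Analysis of the Smoothed Proximal Protocol

### 5.1. Preliminaries

Fix a deterministic allocation, compute (5), and put $(\rho_i^t)^2=V_i^t-\varphi_i(V_{-i}^t)$. Write $f_i^\gamma$ for the Moreau envelope of $f_i$. Starting from $m_i^0=0$, each round consists of the following steps:

1. The query to player $i$ is $z_i^t=-m_{-i}^t$, with $D_i^t$ as in (10).
2. A queried player computes $a_i^t=z_i^t-\chi\,\mathbb E_Z\nabla f_i^{\gamma_i}(z_i^t+\sqrt{D_i^t}\,Z)$.
3. It sends the codeword nearest to $a_i^t-m_i^t$ in the codebook of Lemma 4 with rate $b_i^t$, for the centered ball of radius $\rho_i^t$.
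4. The codeword is added to $m_i^t$ to give $m_i^{t+1}$. If $b_i^t=0$, the codeword is $0$.

The outputs are those in (12). In particular, $x_i^k=\mathbb E_Z\,\mathbf{prox}_{\gamma_if_i}(z_i^k+\sqrt{D_i^k}\,Z)$.

### 5.2. Exact Error of the Protocol

**Theorem 2.** *Under Assumptions 1 and 2, the smoothed proximal protocol attains all the bounds of Theorem 1:*

$$|u^k-u^\star|^2\simeq\chi^{-2}\sum_jV_j^k,\qquad|x_i^k-x_i^\star|^2\simeq\mathcal E_i(V_{-i}^k).$$

*Moreover, every bounded prediction $y$ of $a_i^t$ computed from $\mathcal I^t$ and the other players' costs satisfies*

$$|y-a_i^t|^2\simeq|y-m_i^t|^2+(\rho_i^t)^2.$$

*Proof:* Assume inductively that the predictor $m$ is regular before round $t$ and that $v^s\simeq V^s$ for $s\le t$. Then $D_i^s\simeq V_{-i}^s$, and comparing (5) with (11) gives $N_i^t\simeq(\rho_i^t)^2$.

Lemma 8(d) gives $|a_i^t-m_i^t|\simeq\rho_i^t$. So $|a_i^t-m_i^{t+1}|^2\lesssim4^{-b_i^t}N_i^t$ by Lemma 4. By Lemma 9, asymptotic equality holds and the predictor is regular in round $t$. Lemma 8(e) now gives $v^{t+1}\simeq V^{t+1}$, which completes the induction.

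The errors follow from Lemma 10. The last claim follows from Lemma 8(c) and (7). □

Thus the best prediction of the smoothed Moreau gradient is the affine expression $(z_i^t-m_i^t)/\chi$. The design of an optimal protocol reduces to choosing the controls $b_i^t$ in the deterministic system (5).

### 5.3. Optimal Querying of Identical Agents

The update (5) is nondecreasing in $V^t$. Therefore raising some $b_i^t$, inserting a round, or splitting a round into single-player rounds can only lower all later variances. An *exact* message means $b=\infty$ in (5), which $b=\log p$ realizes in the limit.

Suppose that the agents $1,\dots,n$ have the same shape. Restricting the fixed-point argument of Lemma 5 to symmetric parameters gives them a common $W$ and $\varphi$.

**Theorem 3.** *Suppose that the coordinator's messages are free and the agents may send $K$ messages in total. The price error $\chi^{-2}\sum_jV_j$ is minimized by polling the agents one at a time in cyclic order. All messages are exact, and the coordinator speaks at the start and after every reply.*

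*Proof:* By monotonicity, we may assume exact single-player rounds, with the coordinator speaking as stated. The state is then the multiset $\{V_1,\dots,V_n\}$, with $V_0=\varphi_0(V_{-0})$. A query to agent $i$ replaces $V_i$ by $\varphi(V_{-i})$.

If $V_i\ge V_j$, querying $i$ leaves the pair $\{V_j,\varphi(V_{-i})\}$, while querying $j$ leaves the termwise larger pair $\{V_i,\varphi(V_{-j})\}$. By monotonicity and symmetry, it is optimal always to query a largest entry. Under this rule the newly created entries are nonincreasing in time, so the oldest entry is always a largest one. This is the cyclic order. □

### 5.4. Optimal Bit Allocation for Arbitrary Agents

Along a subsequence, the calibration and the functions $\varphi_i$ converge, by the Arzelà–Ascoli theorem. We use the same letters for the limits and put $s_i=\varphi_i'(0)$. Inequality (4) still holds. Assume the nondegenerate case $W_i,s_i>0$, and set

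$$q_i=\frac{s_i}{1+s_i},\qquad q=\sum_iq_i.$$

By (4), $q_i<\omega_i/\sum_j\omega_j$, so $q<1$.

Let a bit of player $i$ cost $c_i>0$. Let $\mathcal C(\varepsilon)$ be the infimum of $\sum_{i,t}c_ib_i^t$ over finite allocations that reach $\sum_iV_i\le\varepsilon$. By Theorems 1 and 2, this is the least cost per coordinate at which any protocol reaches squared price error $\varepsilon/\chi^2$, up to an arbitrarily small change of $\varepsilon$.

The *threshold rule* with levels $\psi_i>0$ and ratio $\alpha<1$ chooses the least $b_i^t\ge0$ with $4^{-b_i^t}(\rho_i^t)^2\le\psi_i\alpha^t$.

**Theorem 4.** *As $\varepsilon\to0$,*

$$\frac{\mathcal C(\varepsilon)}{\log_4(1/\varepsilon)}\ \longrightarrow\ \Lambda^\star=\sum_ic_i(1-q_i)+\frac{\big(\sum_i\sqrt{c_iq_i(1-q_i)}\big)^2}{1-q}.$$

*For the threshold rule, the corresponding ratio converges, as $\varepsilon\to0$ and then $\alpha\uparrow1$, to*

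$$\Lambda(\psi)=\sum_ic_i(1-q_i)+\frac{\big(\sum_ic_iq_i/\psi_i\big)\big(\sum_i(1-q_i)\psi_i\big)}{1-q}.$$

*This equals $\Lambda^\star$ if and only if $\psi_i$ is proportional to $\sqrt{c_is_i}$.*

*Proof:* We first analyze the threshold rule. Let $S$ be the matrix with $(SV)_i=s_iV_{-i}$. Its spectral radius is at most $\theta$. Take $\alpha\in(\theta,1)$. The rule gives

$$V_i^{t+1}=\varphi_i(V_{-i}^t)+\min\{(\rho_i^t)^2,\psi_i\alpha^t\}\le(SV^t)_i+\psi_i\alpha^t.$$

So $V^t\to0$, and every player speaks at some time. If player $i$ speaks in round $t$, then $(\rho_i^{t+1})^2\ge\psi_i\alpha^t$, so it speaks in every later round.

For large $t$, therefore, $V^{t+1}=S_tV^t+\alpha^t\psi$ with $S_t\to S$. Hence

$$\alpha^{-t}V^t\to y=(\alpha I-S)^{-1}\psi,\qquad b_i^t\to\log_4\big(1+(1-\alpha)y_i/\psi_i\big).$$

Reaching $\varepsilon$ takes $(1+o(1))\ln(1/\varepsilon)/\ln(1/\alpha)$ rounds. As $\alpha\uparrow1$, the limiting ratio tends to $\sum_ic_iy_i/\psi_i$, where now

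$$y_i=(1-q_i)\psi_i+\frac{q_i}{1-q}\sum_j(1-q_j)\psi_j.$$

This is $\Lambda(\psi)$. The Cauchy–Schwarz inequality gives its minimum $\Lambda^\star$ and the equality case.

We now bound the cost of an arbitrary allocation. By monotonicity, we may assume that one player speaks at a time. Such a move follows the flow

$$\frac{dV_i}{db}=-(\ln4)\big(V_i-\varphi_i(V_{-i})\big).$$

Choose $0<s_i'<s_i''<s_i$, with corresponding $q_i',q_i''$, and let $q'=\sum_iq_i'$. Choose a small $\delta>0$ such that $\varphi_i(D)\ge s_i''D$ on $[0,\delta]$. Consider the part of the path along which $T=\sum_iV_i$ falls from $\delta$ to $\varepsilon$. There $V_i\ge q_i''T$. So the numbers $\xi_i=V_i-q_i'T$ lie in $[(q_i''-q_i')T,\,T]$, and their sum is $(1-q')T$. Define

$$\Phi=\sum_jc_j(1-q_j')\ln\xi_j+A\ln T,\qquad A=\frac{\big(\sum_j\sqrt{c_jq_j'(1-q_j')}\big)^2}{1-q'}.$$

Then $\Phi=\Lambda'\ln T+O(1)$, where $\Lambda'$ is $\Lambda^\star$ evaluated at the $q_i'$. By Cauchy–Schwarz,

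$$\frac{\partial\Phi}{\partial V_i}=\frac{c_i(1-q_i')}{\xi_i}-\sum_j\frac{c_jq_j'(1-q_j')}{\xi_j}+\frac AT\le\frac{c_i(1-q_i')}{\xi_i}.$$

Also $0\le V_i-\varphi_i(V_{-i})\le V_i-s_i'V_{-i}=\xi_i/(1-q_i')$. Hence $-d\Phi/db\le c_i\ln4$, and the cost is at least $\Lambda'\log_4(\delta/\varepsilon)-O(1)$. Letting $\varepsilon\to0$ and then $s'\uparrow s$ completes the proof. □

Take $c_i=1$. Once all players are active, rule (2) equalizes the residual variances, so it is the threshold rule with equal levels. It becomes asymptotically optimal among all protocols when its constraint is replaced by

$$\sum_i\frac{4^{-b_i}N_i}{\sqrt{s_i}}\le\psi^t.$$

Without the weights, its constant in the protocol of Section 5.1 is $\Lambda(\mathbf 1)=(n+1-q)/(1-q)$. If $q_1\uparrow1$, then $(1-q)\Lambda(\mathbf 1)\to n$, whereas $(1-q)\Lambda^\star\to0$. The loss is therefore unbounded.

This occurs for actual costs, because every positive $(q_i)$ with $q<1$ arises from quadratics for suitable $\mu$ and $L$. Take $\chi_i=q_i/q$ and $\lambda_i=(s_i\gamma_i/\chi_i)^{1/2}<1$. Let $M_i$ be a traceless diagonal matrix whose entries, except for one intermediate entry, are $\lambda_i$ or $-\lambda_i\chi_i/\gamma_i$. Let $\bar f_i$ have inverse Hessian $(I-M_i)^{-1}-\gamma_iI\succ0$ and a minimizer of unit norm. Then $\Psi_i$ is affine with linear part $M_i$, equation (3) has a positive solution $W$, and $\varphi_i(D)\to s_iD$.

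### 5.5. Remark on the Scope of the Results

The restriction to $o(p^2)$ bits cannot be removed. With $O(p^2\log(1/\varepsilon))$ bits, each player can broadcast $O_i$ to accuracy $\varepsilon$ in operator norm. Everyone can then solve (1) to accuracy $O(\varepsilon)$ after one round.

The results are asymptotic in $p$, with $n$ and $k$ fixed, and they do not cover costs with correlated orientations. The protocol needs the calibration and the variances (5) in advance. Its Gaussian averages and codebooks are chosen for communication, and we make no claim about their computational cost.

## 6. Conclusion

For the sharing problem with independently oriented strongly convex costs, recursion (5) gives the exact high-dimensional trade-off between queries, bits and accuracy over all protocols with subquadratic communication. The optimum needs only smoothed proximal replies and one stored vector per player. The variance threshold of [4] is the right form of decision rule for this protocol, once each variance is divided by $\sqrt{s_i}$.
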